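# Counterfactual Invariance without Conditioning on the Intervened Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness compares the potential predictions of a unit given its covariates and its factual attribute $A$. The definition of counterfactual invariance (CI) of Quinzan et al. allows $A$ to be left out of the conditioning set. We ask whether this changes the notion, and show that the answer is governed by the largest point mass of $A$. If one value has probability above $1/2$, nothing changes for deterministic predictors or injective mechanisms. For every other law of $A$, the two notions differ in some injective model. For continuous variables, the gap in the variance of counterfactuals can be arbitrarily close to maximal, whatever the graph and the observational distribution. With one mediator node, CI can even coincide exactly with demographic parity. For increasing mechanisms, the exact condition is a point mass of at least $1/2$. For additive noise, leaving out $A$ is always harmless when the noise is determined by its moments, while for heavy-tailed noise the threshold returns.

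## 1 Introduction

Causal notions of fairness and robustness ask that a prediction be unaffected by interventions on a variable $A$. They differ in how finely they resolve the population. Veitch et al. [2021] require the same prediction for almost every unit. Kusner et al. [2017] require the same distribution of predictions among units that share their covariates and their factual value of $A$. Quinzan et al. [2022] condition on an arbitrary set $W$, which need not contain $A$. In both their image and their fairness application, it does not.

The omission looks minor, since $W$ can still contain every input of the predictor. However, let $A$ and $U$ be independent standard Gaussians, let $L=AU$, and predict $\hat Y=\operatorname{sign}L$. Under the intervention $A\gets a$, the prediction is $\operatorname{sign}(a)\operatorname{sign}(U)$. Given $L$, this is a fair sign for every $a\neq0$, so $\hat Y$ is CI with respect to its only input. Yet changing the sign of $a$ reverses the prediction of every unit. This mechanism is the stratum $Z=0$ of Scenario 1 in Quinzan et al. [2022].

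We determine when such cancellation is possible.

## 2 Problem setting and related work

### 2.1 Preliminaries and terminology

**Structural causal models (SCMs).** We consider acyclic SCMs with independent noises and standard Borel variables. The variable $A$ is a single non-constant node, possibly vector-valued. The conditioning set is $W=(S,L)$ and does not contain $A$. Here $S$ consists of non-descendants of $A$ and includes its parents. The *mediators* $L=(L_1,\dots,L_d)$ are descendants of $A$, listed in topological order. Their equations are $L_j=g_j(\mathsf{pa}(L_j),U_j)$, where $\mathsf{pa}(L_j)\subseteq\{A\}\cup W$ as in Quinzan et al. [2022, Thm. 3.2]. Solving them gives $L=G_{S,A}(U)$, with $U=(U_1,\dots,U_d)$ independent of $(S,A)$.

The SCM is *injective* if each $U_j$ is almost surely a measurable function of $L_j$ and its parents. Up to null sets, this is the injectivity assumption of that theorem.

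We write $p_s$ for the law of $A$ given $S=s$, and assume *overlap*: $p_s$ has the same null sets as $\mathbb P_A$. Let
$$p^*(s)=\max_a p_s(\{a\}).$$
When $S$ is empty, we write $p^*$.

**Predictors.** A *predictor* is a real measurable function of the observed variables and, possibly, of independent randomness. A *point predictor* has the form $f(A,W)$. The potential prediction $\hat Y_a$ does not involve the noise of $A$, so
$$A\perp\!\!\!\perp(U,\hat Y_a,\hat Y_{a'})\mid S.\tag{1}$$

**Definition 2.1 (Counterfactual invariance).** For a set $C$ of factual variables, let $\Delta_C(a,a')$ be the total variation distance between the laws of $(C,\hat Y_a)$ and $(C,\hat Y_{a'})$. The predictor is *CI w.r.t. $C$* if $\Delta_C(a,a')=0$ for $\mathbb P_A\otimes\mathbb P_A$-almost all pairs. Its *variance of counterfactuals* is
$$\mathrm{VCF}_C=\mathbb E\big[\operatorname{var}_{a\sim\mathbb P_A}\mathbb E[\hat Y_a\mid C]\big].$$

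These are the definitions of Quinzan et al. [2022], except that we ignore null sets of interventions. We call $\hat Y$ *unit-level invariant* if $\hat Y_a=\hat Y_{a'}$ a.s. for almost all pairs. Then
$$\text{unit-level}\Rightarrow\text{CI w.r.t. }(W,A)\Rightarrow\text{CI w.r.t. }W\Rightarrow\text{CI w.r.t. }S.$$
By (1) and overlap, the last property is equivalent to $\hat Y\perp\!\!\!\perp A\mid S$, which we call *parity*.

**Definition 2.2 (Redundancy).** $A$ is *redundant* in an SCM if every predictor that is CI w.r.t. $W$ is CI w.r.t. $(W,A)$.

### 2.2 Related work and contributions

The closest work is Fawkes and Evans [2023]. They add $A$ to the conditioning set by definition, and show that conditioning on the inputs of a deterministic predictor then gives unit-level invariance. Cotta and Maddison [2024] study the version without $A$ under the name stratified invariance. They note that it is unit-level invariance when the strata contain all randomness of the prediction, and parity when they form an adjustment set. Neither work determines what happens when $W$ contains mediators but not $A$.

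An injective mechanism can be read as a cipher with key $A$, message $U$ and ciphertext $L$ [Shannon, 1949]. Perfect secrecy of a message with $m$ values requires every key to have probability at most $1/m$ [Ho et al., 2012, Thm. 1]. One-bit ciphers with non-uniform keys are studied by Dodis and Spencer [2002]. Theorems 3.2(b) and 3.3(a) carry these ideas over to CI. For empty $S$, the measure-theoretic core of Theorem 3.4(b) is the continuous Birkhoff–von Neumann theorem of Sudakov [1979]. We give a direct proof of the conditional version that we need.

Theorem 3.5 concerns bounded completeness, which D'Haultfœuille [2011] studies for additive instrumental models. With one additive mediator, this is a classical deconvolution problem. The results for several mediators, and the role of $p^*$ in them, appear to be new.

**Contributions.** For empty $S$, we obtain the following classification. Its positive parts hold for arbitrary $S$ and any graph on the mediators.

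| Class of SCMs | $A$ is redundant throughout the class |
|---|---|
| Arbitrary mechanisms, point predictors only | iff $p^*>1/2$ |
| Injective mechanisms | iff $p^*>1/2$ |
| Increasing mechanisms | iff $p^*\ge1/2$ |
| Additive noise satisfying Krein's condition (3) | iff $p^*\ge1/2$ |
| Additive noise determined by its moments | always |

We also find the optimal stability constant under a majority. Without one, we give conditions under which no observational distribution can exclude a gap.

## 3 Redundancy of the intervened variable

### 3.1 Reduction to bounded completeness

All proofs are in the appendix. We first relate redundancy to the VCF.

**Lemma 3.1.** *In an injective SCM, the following are equivalent.*

1. *$A$ is redundant.*
2. *Every bounded point predictor with $\mathrm{VCF}_W=0$ is unit-level invariant.*
3. *Every bounded point predictor with $\mathrm{VCF}_W=0$ is CI w.r.t. $W$.*
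4. *Every bounded $\phi$ with $\mathbb E[\phi(S,U)\mid W]=0$ vanishes almost surely.*

Quinzan et al. [2022, Sec. 3.5] use property 3 to justify the VCF as a measure of CI. When $A\notin W$, that justification holds exactly when $A$ is redundant.

### 3.2 The majority criterion

**Theorem 3.2.** *Suppose that $p^*(S)>1/2$ almost surely.*

*(a) In any SCM, every point predictor that is CI w.r.t. $W$ is unit-level invariant.*

*(b) In any injective SCM, $A$ is redundant. If $p^*(S)\ge p>1/2$, then every predictor satisfies*
$$\Delta_{W,A}(a,a')\le\frac{\Delta_W(a,a')}{2p-1},$$
*and the constant is optimal.*

Part (a) removes the conditioning on $A$ from the equivalence of Fawkes and Evans [2023]. The next theorem shows that the majority is necessary, and that the failure without it is abrupt.

**Theorem 3.3.** *Let $S$ be empty, and fix any law of $A$ with $p^*\le1/2$.*

*(a) There is an injective SCM $A\to L$, whose noise contains a fair sign $\sigma$, with the following property. For every measurable $e$ with values in $[-1,1]$, the point predictor $\hat Y=\sigma e(A)$ has $\mathrm{VCF}_W=0$ and $\mathrm{VCF}_{W,A}=\operatorname{var}e(A)$. If $|e|\equiv1$, it is CI w.r.t. $W$.*

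*(b) Let $A$ take finitely many values. Fix any observational distribution in which the laws of $L$ given $A=a$ are mutually absolutely continuous, and any predictor $f(L)$ that has parity and is not a.s. constant. In some SCM $A\to L$ with this distribution, $f(L)$ is CI w.r.t. $W$ but not w.r.t. $(W,A)$.*

No predictor with values in $[-1,1]$ has a VCF above $\sup_e\operatorname{var}e(A)$. So the variance that can hide behind $\mathrm{VCF}_W=0$ in an injective SCM jumps from zero to its maximum at $p^*=1/2$.

### 3.3 Continuous attributes

Consider a bounded point predictor with parity in an injective SCM, and let $\bar Y=\int\hat Y_a\,\mathbb P_A(da)$. Since $\hat Y_a$ is a function of $(W,A)$, expanding the variance gives
$$\mathrm{VCF}_{W,A}=\mathbb E\operatorname{var}(\hat Y\mid S)-\mathbb E\operatorname{var}(\bar Y\mid S).\tag{2}$$
The first term is therefore an upper bound, and it is determined by the data.

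**Theorem 3.4.** *Fix a graph and an observational distribution as in Section 2.1, a bounded point predictor with parity, and $\varepsilon>0$.*

*(a) Suppose that $A$ given $W$, and each $L_j$ given its parents, have atomless laws. Then some injective SCM with this graph and distribution has*
$$\mathrm{VCF}_W\le\varepsilon\qquad\text{and}\qquad\mathrm{VCF}_{W,A}\ge\mathbb E\operatorname{var}(\hat Y\mid S)-\varepsilon.$$

*(b) Suppose that $L$ is one vector-valued node with parents $(S,A)$, and that $(S,A,L)$ has an almost everywhere continuous Lebesgue density. Then the SCM in (a) can be chosen with $U\perp\!\!\!\perp W$. In this SCM, an arbitrary predictor is CI w.r.t. $W$ if and only if it has parity.*

Thus the same definition sits at the top of the chain in Section 2.1 when there is a majority, and can sit at the bottom when $A$ is continuous.

### 3.4 Increasing mechanisms and additive noise

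We next restrict the mechanisms to two standard classes.

**Theorem 3.5.** *Let all $L_j$ and $U_j$ be real-valued.*

*(a) If every $g_j$ is strictly increasing in $U_j$ and $p^*(S)\ge1/2$ a.s., then $A$ is redundant.*

*(b) If $L_j=h_j(\mathsf{pa}(L_j))+U_j$, and the law of every $U_j$ has all moments and is determined by them, then $A$ is redundant.*

*(c) Let $\rho$ be a positive even density, non-increasing on $[0,\infty)$, with*
$$\int_{\mathbb R}\frac{-\log\rho(x)}{1+x^2}\,dx<\infty.\tag{3}$$
*For every law of $A$ with $p^*<1/2$, there is an additive noise model with empty $S$, two mediators, and both noises of density $\rho$, in which $A$ is not redundant.*

**Assumptions.** Part (b) places no condition on the law of $A$ or on the functions $h_j$. It covers Gaussian, Laplace, logistic and bounded noise. Condition (3) is Krein's classical criterion for moment indeterminacy, and it holds for every Student $t$ density. For $\rho(x)\propto e^{-|x|^\alpha}$, part (b) applies when $\alpha\ge1$ and part (c) when $0<\alpha<1$.

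## 4 Examples

**Several protected attributes.** About two thirds of the records in the Adult dataset are male. If gender alone is protected and is independent of $S$, Theorem 3.2 applies with a constant of about 3. The pair (gender, age) used by Quinzan et al. [2022] has no majority value, so the guarantee is lost. Likewise, for $k$ independent binary attributes with a 90% majority each, the guarantee holds for $k\le6$ and fails for $k\ge7$.

**Gaussian noise without a majority.** Redundancy need not be stable. Let $A$ be uniform on $\{0,\pi\}$, let $L=A+U$ with $U\sim\mathcal N(0,\tau^2)$, and let $\hat Y=\cos L$. Then $\hat Y_0=-\hat Y_\pi=\cos U$, and
$$\mathbb E[\cos U\mid L]=\cos L\cdot\tanh\frac{\pi(\pi-2L)}{4\tau^2}.$$
As $\tau\to\infty$, we get $\mathrm{VCF}_W=O(\tau^{-2})$, while $\mathrm{VCF}_{W,A}\to1/2$.

## 5 Discussion and future work

Leaving $A$ out of the conditioning set is safe, with an explicit constant, when one value of $A$ has a majority. Otherwise its effect depends on properties of the mechanisms that injectivity does not provide. For continuous or intersectional attributes, $A$ should therefore be included whenever a unit-level guarantee is intended. The sufficient criterion of Quinzan et al. [2022, Thm. 3.2] is unaffected, since it involves $W$ only through $\{A\}\cup W$.

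Our negative results have three limitations. The SCM in Theorem 3.3(b) need not be injective, and we do not know whether an injective SCM with a gap exists for every such distribution with atomless $L$. The mechanisms in Theorem 3.4 are irregular, and smoothness bounds may reduce the gap. Finally, Theorem 3.5(c) yields a point predictor for the VCF, but a randomized classifier for CI itself.

## References

- Arnold, L. (1998). *Random Dynamical Systems*. Springer.
- Cotta, L. and Maddison, C. J. (2024). Test-time fairness and robustness in large language models. arXiv:2406.07685.
- D'Haultfœuille, X. (2011). On the completeness condition in nonparametric instrumental problems. *Econometric Theory*, 27.
- Dodis, Y. and Spencer, J. (2002). On the (non)universality of the one-time pad. *FOCS*.
- Fawkes, J. and Evans, R. J. (2023). Results on counterfactual invariance. arXiv:2307.08519.
- Ho, S.-W., Chan, T. H., Grant, A., and Uduwerelle, C. (2012). Error free perfect secrecy systems. arXiv:1207.1860.
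- Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.*, 9.
- Kusner, M. J., Loftus, J., Russell, C., and Silva, R. (2017). Counterfactual fairness. *NeurIPS*.
- Quinzan, F., Casolo, C., Muandet, K., Luo, Y., and Kilbertus, N. (2022). Learning counterfactually invariant predictors. arXiv:2207.09768.
- Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48.
- Shannon, C. E. (1949). Communication theory of secrecy systems. *Bell Syst. Tech. J.*, 28.
- Su, W. P., Schrieffer, J. R., and Heeger, A. J. (1979). Solitons in polyacetylene. *Phys. Rev. Lett.*, 42.
- Sudakov, V. N. (1979). Geometric problems in the theory of infinite-dimensional probability distributions. *Proc. Steklov Inst. Math.*, 141.
- Veitch, V., D'Amour, A., Yadlowsky, S., and Eisenstein, J. (2021). Counterfactual invariance to spurious correlations. arXiv:2106.00545.
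- Witzgall, C. (1964). Optimal location of a central facility: mathematical models and concepts. NBS Report 8388.

# Appendix

We write $\|\mu\|$ for the total mass of $|\mu|$, $G_*\mu$ for an image measure, and $[x]_n$ for the dyadic cell of side $2^{-n}$ containing $x$. We twice use the following fact: if no atom of a law exceeds $t>0$, its domain has a finite partition into sets of mass at most $t$. To see this, separate atoms until the remaining ones have total mass at most $t$, and subdivide the atomless part.

## A Proof of Lemma 3.1

By injectivity, $(W,A)$ and $(S,A,U)$ determine each other. Let $D$ be a bounded function of $(\hat Y_a,\hat Y_{a'})$, and put $\phi(S,U)=\mathbb E[D\mid S,U]$. By (1),
$$\mathbb E[D\mid W,A]=\phi(S,U),\qquad\mathbb E[D\mid W]=\mathbb E[\phi(S,U)\mid W].\tag{4}$$
Taking $D=\psi(\hat Y_a)-\psi(\hat Y_{a'})$ for bounded $\psi$ shows that 4 implies 1. For a bounded point predictor, $D=\hat Y_a-\hat Y_{a'}$ equals $\phi(S,U)$, so 4 implies 2. Clearly 2 implies 3.

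Suppose that 4 fails for some $\phi$ with $|\phi|\le1$. Choose $B$ with $0<\mathbb P_A(B)<1$, and consider the point predictor
$$\hat Y=\tfrac12\big(1+\mathbb 1_B(A)\,\phi(S,U)\big).$$
It has $\mathbb E[\hat Y_a\mid W]=1/2$ for almost all $a$. But $\hat Y_a$ is constant for $a\notin B$ and non-constant for almost all $a\in B$, so 3 fails. A Bernoulli label with success probability $\hat Y$ is CI w.r.t. $W$ but not w.r.t. $(W,A)$, so 1 fails. ∎

For later use, $\mathbb E[\phi\mid W]=0$ says that for almost every $s$, the signed measure $\mu=\phi(s,\cdot)\,\mathbb P_U$ satisfies
$$\int(G_{s,b})_*\mu\;p_s(db)=0.\tag{5}$$

## B Proof of Theorem 3.2

**Part (a).** The inequality below is the one behind the majority theorem of facility location [Witzgall, 1964]. For an atom $c$ of $\mathbb P_A$, let $E_c=\{p_S(\{c\})>1/2\}$. By overlap, these countably many events cover the sample space almost surely. Put
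$$N=\mathbb 1\{\hat Y_a\ne\hat Y_c\},\qquad D=\mathbb 1\{\hat Y_a\ne f(c,W)\}-\mathbb 1\{\hat Y_c\ne f(c,W)\}.$$
On $\{A=c\}$ we have $f(c,W)=\hat Y_c$, so $D=N$. Elsewhere $D\ge-N$. By (1),
$$\mathbb E[D\,\mathbb 1_{E_c}]\ge\mathbb E\big[(2p_S(\{c\})-1)\,N\,\mathbb 1_{E_c}\big].$$
Since $c$ is an atom, CI w.r.t. $W$ makes the left side zero for almost every $a$. Hence $\hat Y_a=\hat Y_c$ a.s. on $E_c$, and the claim follows.

**Part (b).** Let $\mu_s$ be the difference of the laws of $(U,\hat Y_a)$ and $(U,\hat Y_{a'})$ given $S=s$. Let $\mu_{s,b}$ be its image under $(u,y)\mapsto(G_{s,b}(u),y)$. Injectivity gives $\|\mu_{s,b}\|=\|\mu_s\|$ for almost all $(s,b)$. By (1) and the triangle inequality,
$$2\Delta_{W,A}=\mathbb E\|\mu_S\|,\qquad 2\Delta_W=\mathbb E\Big\|\int\mu_{S,b}\,p_S(db)\Big\|\ge\mathbb E\big[(2p^*(S)-1)\|\mu_S\|\big].$$
This proves redundancy and the bound.

For optimality, let $A=1$ with probability $p$ and $A=-1$ otherwise. Let $U$ be a fair sign and $\hat Y=L=AU$. Then $\Delta_{W,A}(1,-1)=1$ and $\Delta_W(1,-1)=2p-1$. ∎

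## C Proof of Theorem 3.3

**Part (a).** Partition the domain of $A$ into finitely many classes with masses $0<q_i\le1/2$. Cut the circle $\mathbb R/\mathbb Z$ into consecutive arcs $[x_i,x_i+q_i)$. Let $U=(\sigma,T)$, with $T$ uniform on $[0,1)$ and independent of $\sigma$. For $A$ in class $i$, set
$$L=x_i+q_iT+\tfrac12\mathbb 1\{\sigma=-1\}\pmod1.$$
An arc of length at most $1/2$ is disjoint from its antipode, so the mechanism is injective. Given either value of $\sigma$, $L$ is uniform. Hence $\sigma$ is a fair sign given $L$. All claims follow from $\hat Y_a=\sigma e(a)$.

**Part (b).** Write $\pi_a=\mathbb P(A=a)>0$, and let $P_a$ be the law of $L$ given $A=a$. Choose $B$ with $0<\mathbb P(f(L)\in B)<1$. The minimum of the measures $P_a$ is equivalent to each of them. So there are laws $\nu_0$ on $\{f\notin B\}$ and $\nu_1$ on $\{f\in B\}$, and $\eta\in(0,1)$, such that
$$P_a=(1-\eta)R_a+\tfrac\eta2(\nu_0+\nu_1)$$
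for probability measures $R_a$. By parity, $f_*R_a$ does not depend on $a$.

Choose a probability vector $r$ for which $r_a(1-2\pi_a)$ does not depend on $a$. If some $\pi_c=1/2$, take $r=\delta_c$. Otherwise take $r_a\propto(1-2\pi_a)^{-1}$. Let the noise be the vector $(L_a)_a$, with $L=L_A$, generated as follows.

- With probability $1-\eta$, draw $y$ from the common law $f_*R_a$, and draw each $L_a$ from $R_a(\cdot\mid f=y)$.
- With probability $\eta$, independently draw $c\sim r$, a fair bit $i$, $X_0\sim\nu_0$ and $X_1\sim\nu_1$. Set $L_c=X_i$, and $L_a=X_{1-i}$ for $a\ne c$.

Then $L_a\sim P_a$. In the first branch, $\hat Y_a$ does not depend on $a$. In the second, $L=X_J$ for a fair bit $J$ independent of $(A,c,X_0,X_1)$. Moreover, $L_a=X_{1-J}$ if exactly one of $A$ and $a$ equals $c$, and $L_a=X_J$ otherwise. The former event has probability
$$r_a(1-\pi_a)+\sum_{c\ne a}r_c\pi_c=r_a(1-2\pi_a)+\sum_cr_c\pi_c,$$
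which does not depend on $a$. So $f(L)$ is CI w.r.t. $L$.

Finally, take $c$ with $r_c>0$ and $a\ne c$. Given $A=c$, we have $\hat Y_c=f(L)$ surely, while $\hat Y_a\ne f(L)$ with positive probability. So $f(L)$ is not CI w.r.t. $(L,A)$. ∎

## D Proof of Theorem 3.4

Both parts store information in the low-order digits of continuous variables, a device also used by Shah and Peters [2020].

### D.1 Arbitrary graphs

By Borel isomorphism, assume that $A$ and all $L_j$ are real. For each $j$, choose a parent $K_j$ of $L_j$ in $\{A\}\cup L$. One exists because $L_j$ descends from $A$. Let $\theta_j$ assign an independent uniform number to each dyadic interval of level $n$. Define $L_j$ as its conditional quantile, given its parents, at the rank
$$U_j+\theta_j([K_j]_n)\pmod1,$$
where $U_j$ is uniform. For each fixed $\theta$, this is an injective SCM with the prescribed distribution.

Put $Z_a=\hat Y_a-\mathbb E[\hat Y\mid S]$ and
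$$I_1=\int\mathbb E\big[\mathbb E[Z_a\mid W]^2\big]\,\mathbb P_A(da),\qquad I_2=\mathbb E\Big[\Big(\int Z_a\,\mathbb P_A(da)\Big)^2\Big].$$
Then $\mathrm{VCF}_W\le I_1$, and $I_2$ is the last term of (2). It suffices to show that the $\theta$-average of $I_1+I_2$ tends to zero as $n\to\infty$.

Each of $I_1,I_2$ has the form $\mathbb E[Z'Z'']$. Here $Z'$ is computed from a factual unit $(A',W)$ and an intervention $a'$, and $Z''$ from $(A'',W)$ and $a''$. For $I_1$, we take $a'=a''$, and $A',A''$ independent given $W$. For $I_2$, we take $A'=A''$, and $a',a''$ independent. Interventions are drawn from $\mathbb P_A$, independently of the factual variables. The law of these inputs does not depend on $\theta$.

In each of the two worlds, the counterfactual rank of $L_j$ is its factual rank, plus $\theta_j$ at the counterfactual value of $K_j$, minus $\theta_j$ at the factual value. The two worlds share either the factual or the counterfactual value. So they evaluate $\theta_j$ at three points, which are determined by the inputs and $\theta_1,\dots,\theta_{j-1}$. If these points lie in different cells, the two counterfactual ranks are conditionally independent and uniform.

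We can therefore couple this experiment, up to the first collision of cells, with an ideal one in which all $2d$ ranks are independent and uniform. The ideal experiment does not depend on $n$. In it, the three points at each node are a.s. distinct, by atomlessness. So the probability of a collision tends to zero. Given the inputs, the ideal $Z'$ and $Z''$ are independent, and they are centered by parity. Since they are bounded, part (a) follows. ∎

### D.2 Exact independence

Call a law of $(S,A,L,U)$, with $U\in[0,1)$, *regular* if it has an almost everywhere continuous density.

**Lemma D.1.** *Let $Q$ be regular and $\eta>0$. For all large $n$, there is a regular $Q'$ such that:*

*(i) each of $(S,A,L)$, $(S,A,U)$ and $(S,[A]_n,L,U)$ has the same law under $Q'$ as under $Q$;*

*(ii) $[L]_n$ equals a measurable function of $(S,A,U)$ with $Q'$-probability at least $1-\eta$.*

*The same holds with $L$ and $U$ exchanged in (ii).*

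*Proof.* Let $q$ be the density. Its infima over the cells of level $n$ increase to $q$ almost everywhere. So for large $n$ there is a function $0\le c\le q$, constant on these cells and supported on finitely many of them, with $\int c\ge1-\eta$.

Fix a cell of $(s,a,u)$. Let $c_j$ be the value of $c$ on its product with the $j$-th cell of $l$, and let $C=\sum_jc_j$. If $C>0$, cut $[0,1)$ into intervals $J_j$ of lengths $c_j/C$. On the $j$-th product, set
$$c'=C\cdot\mathbb 1\{2^n(a_1+u)\bmod1\in J_j\},$$
where $a_1$ is the first coordinate of $a$. Set $c'=0$ elsewhere.

Averaging $c'$ within a cell over $a_1$ alone, or over $u$ alone, returns $c_j$. Integrating $c'$ over all $l$ gives the same result as integrating $c$. Hence the density $q-c+c'$ satisfies (i). Where $c'>0$, the index $j$ is determined by $(s,a,u)$, which gives (ii). For the last claim, exchange the roles of $l$ and $u$, and use $l_1$ in the indicator. ∎

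*Proof of part (b).* Fix $n_0$, and let $Q_0$ be the product of the observational law and the uniform law of $U$. Obtain $Q_k$ from $Q_{k-1}$ by Lemma D.1, with $\eta=2^{-k}$ and a level $n_k>n_{k-1}$, alternating between the two versions. After step $k$, approximate the function in (ii), with error probability at most $2^{-k}$, by one that depends only on cells of some level $m_k\ge n_k$. Require $n_{k+1}\ge m_k$. By (i), later steps preserve the masses of all cells of level $m_k$.

The marginals are fixed, so a subsequence converges weakly to a law $Q$. Cell boundaries are $Q$-null. Thus $Q$ inherits these cell masses and the three laws in (i) at level $n_0$. Under $Q$, the $k$-th approximation fails with probability at most $2^{1-k}$. By the Borel–Cantelli lemma, $L$ is a.s. a measurable function of $(S,A,U)$, and $U$ of $(S,A,L)$. Moreover,
$$U\perp\!\!\!\perp(S,A)\qquad\text{and}\qquad U\perp\!\!\!\perp(S,[A]_{n_0},L).$$
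This defines an injective SCM with the prescribed distribution. By (4), $\mathbb E[D\mid W]=\mathbb E[D\mid S]$ for every predictor and every $D$. So CI w.r.t. $W$ is parity, and the given predictor has $\mathrm{VCF}_W=0$.

It remains to bound the last term of (2). We have $\bar Y=\mathbb E[H\mid S,U]$, where $H=\hat Y\,\frac{d\mathbb P_A}{dp_S}(A)$ is an integrable function of $(S,A,L)$. Put $H'=\mathbb E[H\mid S,[A]_{n_0},L]$. The second independence gives $\mathbb E[H'\mid S,U]=\mathbb E[\bar Y\mid S]$, so
$$\mathbb E\big|\bar Y-\mathbb E[\bar Y\mid S]\big|\le\mathbb E|H-H'|.$$
The right side depends only on the observational law, and it tends to zero as $n_0\to\infty$ by martingale convergence. Since $\bar Y$ is bounded by $\sup|f|$, the claim follows. ∎

## E Proof of Theorem 3.5

We use condition 4 of Lemma 3.1, fix $s$, and drop it from the notation.

### E.1 Increasing mechanisms

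The idea is that order-preserving random maps preserve conditional ranks, as is familiar in dimension one [Arnold, 1998]. Suppose that $\mu$ satisfies (5) and $\|\mu\|=1$. The triangle inequality excludes an atom of mass above $1/2$, so some atom $c$ has mass exactly $1/2$. Let $q$ be the law of $A$ given $A\ne c$. Then
$$G_{c*}\mu^+-G_{c*}\mu^-=\int G_{b*}\mu^-\,q(db)-\int G_{b*}\mu^+\,q(db).$$
The left side is a Jordan decomposition, because $G_c$ is injective. The two measures on the right also have total mass one. Minimality of the Jordan decomposition gives $G_{c*}\mu^\pm=\int G_{b*}\mu^\mp\,q(db)$.

Let $m=|\mu|$ and $\epsilon=d\mu/dm\in\{\pm1\}$. The map $\tau_b(x)=G_c^{-1}(G_b(x))$ is thus defined $q\otimes m$-almost everywhere. It sends $q\otimes m$ to $m$, and $\epsilon(\tau_b(x))=-\epsilon(x)$. Hence there is a stationary Markov chain $(B_n,X_n)_{n\in\mathbb Z}$ with marginal $q\otimes m$, with i.i.d. $B_n$, and with $X_{n+1}=\tau_{B_n}(X_n)$.

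Let $m_{\mathbf b}$ be the law of $X_0$ given $(B_n)_n=\mathbf b$, and let $\vartheta$ be the shift. By stationarity, the conditional law of $X_1$ is $m_{\vartheta\mathbf b}$. So for almost all $\mathbf b$,
$$G_{c*}m_{\vartheta\mathbf b}=G_{b_0*}m_{\mathbf b}.\tag{6}$$

For a law $\nu$ on $\mathbb R^d$, let $\Gamma[\nu]:(0,1)^d\to\mathbb R^d$ be its Knothe–Rosenblatt map. Its $j$-th coordinate at $r$ is the $r_j$-quantile of the $j$-th variable, given the coordinates already generated. For each $b$, we have $\Gamma[G_{b*}\nu]=G_b\circ\Gamma[\nu]$ almost everywhere. This follows by induction on $j$: the first $j-1$ inputs and outputs of $G_b$ determine each other, and quantiles commute with increasing maps at almost every level.

Applying this to (6) gives $\Gamma[m_{\vartheta\mathbf b}](r)=\tau_{b_0}(\Gamma[m_{\mathbf b}](r))$ for almost all $(\mathbf b,r)$. For uniform $r$, the pair $(b_0,\Gamma[m_{\mathbf b}](r))$ has law $q\otimes m$. So for almost every $r$, the function $F(\mathbf b)=\epsilon(\Gamma[m_{\mathbf b}](r))$ satisfies $F\circ\vartheta=-F$ almost surely. It is invariant under $\vartheta^2$, which is ergodic, so it is constant and hence zero. This contradicts $|F|=1$. ∎

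### E.2 Noise determined by its moments

We show by induction on $d$ that $|\phi|\le1$ and $\mathbb E[\phi(U)\mid L]=0$ imply $\phi=0$. The case $d=0$ is trivial. Define the bounded functions $m_k(U_{<d})=\mathbb E[\phi\,U_d^k\mid U_{<d}]$, and suppose that $m_0,\dots,m_{k-1}$ vanish. Then, uniformly as $t\to0$,
$$\chi_t(U_{<d}):=\mathbb E[\phi\,e^{itU_d}\mid U_{<d}]=\frac{(it)^k}{k!}\,m_k+O(|t|^{k+1}).$$
Both $L_{<d}$ and $h_d$ are functions of $(A,U_{<d})$. So for every bounded $\xi$,
$$0=\mathbb E\big[\phi\,\xi(L_{<d})\,e^{itL_d}\big]=\mathbb E\big[\xi(L_{<d})\,e^{ith_d}\,\chi_t(U_{<d})\big].$$
Divide by $t^k$ and let $t\to0$. Dominated convergence gives $\mathbb E[m_k\mid L_{<d}]=0$, so $m_k=0$ by the induction hypothesis.

Thus all $m_k$ vanish. For almost every $u_{<d}$, the probability measure $(1+\phi(u_{<d},\cdot))\,\mathbb P_{U_d}$ has the moments of $\mathbb P_{U_d}$. Determinacy gives $\phi=0$. ∎

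### E.3 Heavy-tailed noise

We turn (5) into a recursion whose solution decays on both sides of an interface, like the bound state of Su et al. [1979].

**The model.** Take a finite partition of the domain of $A$ into classes of mass below $1/2$. Merge two classes whenever their union still has mass below $1/2$. At most four remain. Label them by $(i,j)\in\{0,1\}^2$, allowing empty classes. Write $q_{ij}$ for their masses and $q_i=q_{i0}+q_{i1}>0$. For $A$ in class $(i,j)$, set
$$L_1=i+U_1,\qquad L_2=j\cdot\mathbb 1\big\{(i=1,\ L_1\ge1)\text{ or }(i=0,\ L_1<1)\big\}+U_2.$$
We seek $\mu$ with density $\psi_n(u_2)$ on the strip $n\le u_1<n+1$. Equation (5) becomes
$$\begin{aligned}q_0\psi_n(x)&=-q_{10}\psi_{n-1}(x)-q_{11}\psi_{n-1}(x-1)&&(n\ge1),\\ q_1\psi_{n-1}(x)&=-q_{00}\psi_n(x)-q_{01}\psi_n(x-1)&&(n\le0).\end{aligned}\tag{7}$$
This determines every $\psi_n$ from $\psi_0$. One step away from $n=0$ multiplies $e^{\mathrm itx}$ by
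$$K_+(t)=-\frac{q_{10}+q_{11}e^{-\mathrm it}}{q_0}\qquad\text{or}\qquad K_-(t)=-\frac{q_{00}+q_{01}e^{-\mathrm it}}{q_1}.$$
Since every $q_{ij}<1/2$, both have modulus below one at $t=\pm\pi$. Choose $\delta>0$ and $\kappa\in(0,1)$ with $|K_\pm|\le\kappa$ within distance $\delta$ of $\pm\pi$. Let $M=\max(q_0/q_1,q_1/q_0)$, and choose $\lambda\in(0,1)$ with $\kappa^{1-\lambda}M^\lambda\le\kappa^{1/2}$.

**The initial function.** We use the product construction of Ingham [1934]. Put $v=-\log\rho$ and $\omega(x)=v(2x)/\lambda$. For $k\ge1$, let $x_k=\inf\{x\ge1:\omega(x)\ge k\}$. By (3),
$$\sum_k\frac1{x_k}\le\int_1^\infty\frac{\omega^+(x)}{x^2}\,dx<\infty.$$
Choose $k_0$ with $e\sum_{k\ge k_0}1/x_k\le\delta$, and set
$$\psi_0(x)=\cos(\pi x)\prod_{k\ge k_0}\frac{\sin(ex/x_k)}{ex/x_k}.$$
This is the characteristic function of a random variable within $\delta$ of $\pm\pi$. Hence
$$|\psi_n(x)|\le\kappa^{|n|}\quad\text{for all }n,x.\tag{8}$$
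For $|x|\ge1$, each factor with $k\le\omega(|x|)$ has modulus at most $1/e$. So $|\psi_0(x)|\le e^{k_0-\omega(|x|)}$.

**Domination by the noise density.** Below, $C$ denotes constants independent of $n$ and $x$. If $|x|\ge2|n|+2$, then (7) gives
$$|\psi_n(x)|\le M^{|n|}\sup_{|y|\ge|x|/2}|\psi_0(y)|\le CM^{|n|}\rho(x)^{1/\lambda}.$$
Multiply the power $\lambda$ of this bound by the power $1-\lambda$ of (8). This yields
$$|\psi_n(x)|\le C\kappa^{|n|/2}\rho(x).\tag{9}$$

Monotonicity and (3) imply $v(x)=o(x)$, so $\kappa^{|n|/2}\le C\rho(2|n|+2)$. With (8), this gives (9) for $|x|<2|n|+2$ as well. It also gives $\kappa^{|n|/2}\le C\rho(u_1)$ for $n\le u_1<n+1$. Therefore
$$\phi(u_1,u_2)=\frac{\psi_{\lfloor u_1\rfloor}(u_2)}{\rho(u_1)\rho(u_2)}$$
is bounded. It is not almost surely zero, since $\psi_0$ is continuous and $\psi_0(0)=1$. By (7), it satisfies (5). Hence $A$ is not redundant. ∎
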